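\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\imp}{\rightarrow}
\newcommand{\Thr}{\mathit{Th}}
\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Strongly Equivalent Logic Programs May Need Cubic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cabalar and Ferraris proved that every propositional theory is strongly equivalent to a logic program, and asked whether the program can have polynomial size when nested expressions are allowed. We give a formula with $2n+1$ occurrences of atoms for which every strongly equivalent program has at least $(n^3-n)/12$ such occurrences, whatever its number of rules and depth of nesting. If repeated subexpressions are counted only once, the cost is much lower: $O(s\log^2 s)$ for any formula of size $s$, and $\Theta(s\log s)$ in the worst case for an implication between two programs. All the results concern strong equivalence proper, without auxiliary atoms.
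\end{abstract}

\section{Introduction}

Under the answer set semantics for propositional theories~\cite{Pea97,Fer05}, a rule may occur inside another formula. Cabalar and Ferraris~\cite{CF07} showed that this adds no expressive power: every theory is strongly equivalent to a logic program. They motivated the result with three examples, namely a rule in a body, a rule under a disjunction, and a rule with a nonmonotone aggregate. Consider the following formulas of the same three kinds:
\begin{gather}
\big((r_1\imp q_1)\wedge\dots\wedge(r_n\imp q_n)\big)\imp p, \label{body}\\
\big(r_1\wedge(q_1\imp p)\big)\vee\dots\vee\big(r_n\wedge(q_n\imp p)\big), \label{disj}\\
\big(0\le\{q_1=1,\dots,q_n=1,\ r_1=-1,\dots,r_n=-1\}\big)\imp p. \label{aggr}
\end{gather}
Each of them can be replaced by a program. How long must that program be?

Neither of the two constructions in~\cite{CF07} is polynomial. Cabalar, Pearce and Valverde~\cite{CPV05} proved that no polynomial translation into \emph{nonnested} programs preserves the vocabulary, and gave a polynomial translation that uses auxiliary atoms. Their negative result does not cover programs with nested expressions~\cite{LTT99}, where a single rule can stand for exponentially many nonnested ones. This case is left as an open question at the end of~\cite{CF07}, and the later account in~\cite{PTW09} still reports an exponential blow-up. We know of no published superlinear lower bound for it. Our main result is that:
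\begin{quote}
every logic program strongly equivalent to (\ref{body}), (\ref{disj}) or (\ref{aggr}) has size $\Omega(n^3)$, even if arbitrary nested expressions are allowed.
\end{quote}
So no translation of theories into strongly equivalent programs is linear, or even quadratic. The proof assigns a weight to countermodels and shows that a rule can remove a total weight of at most twice its size. It applies to any theory.

Our second result shows that nearly all of this cost comes from writing the same subexpressions many times. If they can be shared, every formula of size $s$ has a program with $O(s\log^2s)$ distinct subformulas. The central step of the syntactic translation in~\cite[Lemma~2]{CF07} turns the implication of two programs into a program, with exponential growth. For that step we find the optimal cost with sharing, which is $\Theta(s\log s)$.

Section~\ref{sec:prelim} gives the definitions and states the two results. Section~\ref{sec:cubic} proves the cubic bound, and Section~\ref{sec:share} proves the bounds with sharing. Section~\ref{sec:poly} shows, with a standard tool of circuit complexity, that the cubic bound cannot be raised to a superpolynomial one.

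\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$, where $n\ge1$. Letters $x,y,z$ denote subsets of $[n]$, and $x-i$ and $x+j$ abbreviate $x\setminus\{i\}$ and $x\cup\{j\}$. Letters $X,Y,Z$ denote sets of atoms, and $Y\models F$ is classical satisfaction.

\subsection{Logic of here-and-there}

Formulas are built from atoms and $\bot$ with the binary connectives $\wedge$, $\vee$ and $\imp$. We abbreviate $F\imp\bot$ by $\neg F$, and $\neg\bot$ by $\top$. An \emph{interpretation} is a pair $I=(X,Y)$ with $X\subseteq Y$. It satisfies an atom $a$ when $a\in X$, it does not satisfy $\bot$, and it treats $\wedge$ and $\vee$ as usual. Finally,
\[
I\models F\imp G\quad\text{iff}\quad (I\not\models F\text{ or }I\models G)\text{ and }Y\models F\imp G .
\]
An interpretation is a \emph{model} of a theory if it satisfies all its formulas, and a \emph{countermodel} otherwise. The following facts are standard~\cite{CF07}.

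\begin{property}\label{basic}
$(Y,Y)\models F$ iff $Y\models F$. If $(X,Y)\models F$ then $Y\models F$. Moreover, $(X,Y)\models\neg F$ iff $Y\not\models F$.
\end{property}

A set $Y$ is an \emph{answer set} of a theory $T$ if $(Y,Y)$ is a model of $T$ and no $(X,Y)$ with $X\subsetneq Y$ is. Theories $T_1$ and $T_2$ are \emph{strongly equivalent} if $T_1\cup T$ and $T_2\cup T$ have the same answer sets for every theory $T$. By~\cite{LPV01}, this holds iff $T_1$ and $T_2$ have the same models. We use only this characterization.

The aggregate in (\ref{aggr}) is read as in~\cite{Fer05}. It stands for a formula that $(X,Y)$ satisfies iff each of $X$ and $Y$ contains at least as many atoms $q_i$ as atoms $r_i$.

\subsection{Logic programs}

A \emph{nested expression} is a formula built from atoms and $\bot$ with $\wedge$, $\vee$ and $\neg$. A \emph{rule} is a formula $B\imp H$ whose \emph{body} $B$ and \emph{head} $H$ are nested expressions. A nested expression $H$ may be read as the rule $\top\imp H$. A \emph{(logic) program} is here a finite set of rules, identified with their conjunction when it occurs inside a formula.

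By Property~\ref{basic}, the truth value of a negation does not depend on $X$. This gives:

\begin{property}\label{mono}
If $G$ is a nested expression, $X\subseteq X'\subseteq Y$ and $(X,Y)\models G$, then $(X',Y)\models G$.
\end{property}

The \emph{size} of a formula or program is its number of occurrences of atoms and connectives, including $\bot$. Thus (\ref{body}) and (\ref{disj}) have size $O(n)$. The \emph{shared size} is the number of distinct subformulas. It measures a representation in which equal subformulas are stored once, which involves no new atoms.

\begin{theorem}[Main result]\label{th:main}
Every logic program strongly equivalent to one of (\ref{body}), (\ref{disj}) and (\ref{aggr}) contains at least $(n^3-n)/12$ occurrences of atoms.
\end{theorem}

\begin{theorem}\label{th:share}
\begin{enumerate}
\item[i)] Every logic program strongly equivalent to one of (\ref{body}), (\ref{disj}) and (\ref{aggr}) has shared size at least $\log_2 n!$.
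\item[ii)] If $\Pi_1$ and $\Pi_2$ are programs and $\Pi_1\imp\Pi_2$ has size $s$, then this formula is strongly equivalent to a program of shared size $O(s\log s)$.
\item[iii)] Every formula of size $s\ge2$ is strongly equivalent to a program of shared size $O(s\log^2 s)$.
\end{enumerate}
The programs in ii) and iii) use only atoms of the given formula.
\end{theorem}

As (\ref{body}) is an implication between two programs, part i) shows that part ii) is optimal up to a constant factor.

\section{Proving Theorem~\ref{th:main} by weighting countermodels}\label{sec:cubic}

We fix the second component of the interpretations and let blocks of atoms enter or leave the first one. A countermodel receives a large weight if models lie close to it in many directions, both below and above.

\begin{define}[Cube, weight]\label{def:cube}
A \emph{cube} for a theory $T$ consists of a set $Y$ with $Y\models T$ and of pairwise disjoint nonempty sets $Z_1,\dots,Z_n\subseteq Y$. For $x\subseteq[n]$, put $Z_x=\bigcup_{i\in x}Z_i$ and $I_x=(Z_x,Y)$, and let
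\begin{align*}
L(x)&=\{i\in x \mid T\text{ has a model }(X,Y)\text{ with }Z_{x-i}\subseteq X\subseteq Z_x\},\\
R(x)&=\{j\in[n]\setminus x \mid T\text{ has a model }(X,Y)\text{ with }Z_x\subseteq X\subseteq Z_{x+j}\}.
\end{align*}
If $I_x$ is a countermodel of $T$ and $k=|x|$ satisfies $0<k<n$, the \emph{weight} of $x$ is
\[
\omega(x)=\frac{|L(x)|^2\,|R(x)|^2}{k(n-k)\binom nk}.
\]
In all other cases $\omega(x)=0$.
\end{define}

\begin{theorem}\label{th:weight}
For any theory $T$ and any cube for $T$, every program strongly equivalent to $T$ contains at least $\frac12\sum_{x\subseteq[n]}\omega(x)$ occurrences of atoms.
\end{theorem}

For the proof, fix $T$, a cube, and a program $\Pi$ strongly equivalent to $T$. A rule $B\imp H$ \emph{rejects} $x$ if $I_x\models B$ and $I_x\not\models H$. We need three lemmas.

\begin{lemma}\label{lem:reject}
\begin{enumerate}
\item[i)] $I_x$ is a countermodel of $T$ iff some rule of $\Pi$ rejects $x$.
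\item[ii)] If a rule $B\imp H$ of $\Pi$ rejects $x$, then $I_{x-i}\not\models B$ for all $i\in L(x)$, and $I_{x+j}\models H$ for all $j\in R(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Y\models T$, every rule of $\Pi$ is classically true in $Y$. Hence $I_x$ fails to satisfy a rule of $\Pi$ exactly when that rule rejects $x$. This proves i).

For ii) we use Property~\ref{mono} repeatedly. Let $(X,Y)$ be a model witnessing $i\in L(x)$. As $X\subseteq Z_x$, it does not satisfy $H$. It satisfies the rule, so it does not satisfy $B$, and neither does $I_{x-i}$. Now let $(X,Y)$ be a model witnessing $j\in R(x)$. As $Z_x\subseteq X$, it satisfies $B$. It therefore satisfies $H$, and so does $I_{x+j}$.
\end{proof}

For a nested expression $G$, let $\ell(G)$ be its number of occurrences of atoms. For nonnegative real functions $\varphi,\psi$ on the subsets of $[n]$, put
\[
\|\varphi\|^2=\sum_x\varphi(x)^2,\qquad
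e(\varphi,\psi)=\sum_x\sum_{i\in x}\varphi(x)\,\psi(x-i).
\]
The next lemma is Khrapchenko's bound on formula size~\cite{Khr71}, in the spectral form due to Koutsoupias~\cite{Kou93}. We include its proof for nested expressions.

\begin{lemma}\label{lem:khr}
Let $G$ be a nested expression. Suppose that $\varphi(x)>0$ only if $I_x\models G$, and $\psi(y)>0$ only if $I_y\not\models G$. Then
$e(\varphi,\psi)\le\sqrt{\ell(G)}\,\|\varphi\|\,\|\psi\|$.
\end{lemma}

\begin{proof}
We use induction on $G$. If $G$ is $\bot$, a negation, or an atom outside all the $Z_i$, its truth value in $I_x$ does not depend on $x$. Then $\varphi$ or $\psi$ is zero. If $G$ is an atom of $Z_i$, then $e(\varphi,\psi)=\sum_{x\ni i}\varphi(x)\psi(x-i)$, and the Cauchy--Schwarz inequality applies.

If $G=G_1\vee G_2$, let $\varphi_1$ be the restriction of $\varphi$ to the sets $x$ with $I_x\models G_1$, and let $\varphi_2=\varphi-\varphi_1$. The induction hypothesis and Cauchy--Schwarz give
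\[
e(\varphi,\psi)\le\Big(\sqrt{\ell(G_1)}\,\|\varphi_1\|+\sqrt{\ell(G_2)}\,\|\varphi_2\|\Big)\|\psi\|
\le\sqrt{\ell(G)}\,\|\varphi\|\,\|\psi\|,
\]
because $\|\varphi_1\|^2+\|\varphi_2\|^2=\|\varphi\|^2$. If $G=G_1\wedge G_2$, split $\psi$ in the same way, according to whether $I_y\not\models G_1$.
\end{proof}

The third lemma supplies the functions to which Lemma~\ref{lem:khr} will be applied. Its proof is Lubell's argument with random chains~\cite{Lub66}. Let $U$ be a family of subsets of $[n]$ that is closed under supersets. For $y\notin U$ with $y\ne[n]$, and for $z\in U$ with $z\neq\emptyset$, define
\[
\beta_U(y)=\frac{|\{j\notin y\mid y+j\in U\}|}{(n-|y|)\sqrt{\binom n{|y|}}},
\qquad
\gamma_U(z)=\frac{|\{i\in z\mid z-i\notin U\}|}{|z|\sqrt{\binom n{|z|}}}.
\]
Both functions are zero elsewhere.

\begin{lemma}\label{lem:chain}
$\|\beta_U\|\le1$ and $\|\gamma_U\|\le1$.
\end{lemma}

\begin{proof}
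Form a chain from $\emptyset$ to $[n]$ by adding the elements in a uniformly random order. For $y\notin U$ with $y\neq[n]$, let $f(y)$ be the fraction of the elements $j\notin y$ such that $y+j\in U$. Since $f(y)\le1$, we have $\beta_U(y)^2\le f(y)/\binom n{|y|}$. The right-hand side is the probability that the chain visits $y$ and enters $U$ at the next step. A chain enters $U$ at most once, so these probabilities add up to at most $1$. In the same way, $\gamma_U(z)^2$ is at most the probability that $z$ is the first member of the chain in $U$.
\end{proof}

We can now bound the weight that one rule removes. If a rule rejects $x$, we look at the sets $x-i+j$. Those that satisfy the body are charged to the body, and the others to the head. A related exchange argument is used by Gunby, He, Narayanan and Spiro~\cite{GHNS} to bound antichains that are also error-correcting codes.

\begin{proposition}\label{prop:rule}
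The total weight of the sets rejected by a rule $B\imp H$ of $\Pi$ is at most $2(\ell(B)+\ell(H))$.
\end{proposition}

\begin{proof}
Let $U=\{x\mid I_x\models B\}$ and $V=\{x\mid I_x\models B\wedge H\}$. Both families are closed under supersets, $V\subseteq U$, and the rule rejects exactly the members of $U\setminus V$. Put $\beta=\beta_U$ and $\gamma=\gamma_V$. Let $\alpha(x)=\sqrt{\omega(x)}$ for $x\in U\setminus V$, and $\alpha(x)=0$ otherwise. We claim that, for every $x$,
\begin{equation}\label{local}
\alpha(x)\le\sum_{i\in x}\beta(x-i)+\sum_{j\notin x}\gamma(x+j).
\end{equation}
We may assume $\alpha(x)>0$. Then $x\in U\setminus V$, and $k=|x|$ satisfies $0<k<n$. Write $M=\sqrt{k(n-k)\binom nk}$. Let $P$ be the number of pairs $(i,j)\in L(x)\times R(x)$ with $x-i+j\in U$, and let $Q$ be the number of the remaining pairs of $L(x)\times R(x)$. Thus $\alpha(x)=(P+Q)/M$.

Take $i\in L(x)$, and let $P_i\le n-k$ be the number of pairs counted by $P$ whose first component is $i$. By Lemma~\ref{lem:reject}, $x-i\notin U$. At least $P_i+1$ one-element extensions of $x-i$ lie in $U$, since $x$ itself is one. We have
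\[
\frac{P_i+1}{n-k+1}\ge\frac{P_i}{n-k}
\qquad\text{and}\qquad
\binom n{k-1}\le\frac k{n-k}\binom nk ,
\]
and therefore $\beta(x-i)\ge P_i/M$.

Take $j\in R(x)$, and let $Q_j\le k$ be the number of pairs counted by $Q$ whose second component is $j$. By Lemma~\ref{lem:reject} and $x\in U$, we have $x+j\in V$. At least $Q_j+1$ sets obtained by deleting one element from $x+j$ lie outside $V$: the set $x$, and $Q_j$ sets that lie outside $U$. We have
\[
\frac{Q_j+1}{k+1}\ge\frac{Q_j}{k}
\qquad\text{and}\qquad
\binom n{k+1}\le\frac{n-k}k\binom nk ,
\]
and therefore $\gamma(x+j)\ge Q_j/M$. Summing over $i$ and $j$ proves (\ref{local}).

Multiplying (\ref{local}) by $\alpha(x)$ and summing over $x$ gives
$\|\alpha\|^2\le e(\alpha,\beta)+e(\gamma,\alpha)$.
The body is true on the support of $\alpha$ and false on that of $\beta$. The head is true on the support of $\gamma$ and false on that of $\alpha$. By Lemmas~\ref{lem:khr} and~\ref{lem:chain},
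\[
\|\alpha\|^2\le\Big(\sqrt{\ell(B)}+\sqrt{\ell(H)}\Big)\|\alpha\| .
\]
Hence $\|\alpha\|^2\le\big(\sqrt{\ell(B)}+\sqrt{\ell(H)}\big)^2\le2(\ell(B)+\ell(H))$, and $\|\alpha\|^2$ is the weight in question.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weight}]
By Lemma~\ref{lem:reject}, every set of positive weight is rejected by some rule of $\Pi$. Sum the bound of Proposition~\ref{prop:rule} over the rules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $Y=\{p,q_1,r_1,\dots,q_n,r_n\}$ and $Z_i=\{q_i,r_i\}$. Each of the three formulas is classically true in $Y$, so this is a cube for each. Suppose that $X\subseteq Y$ and $p\notin X$. Then $(X,Y)$ satisfies (\ref{body}) iff $r_i\in X$ and $q_i\notin X$ for some $i$. The same holds for (\ref{disj}). It satisfies (\ref{aggr}) iff $X$ contains more atoms $r_i$ than atoms $q_i$.

In all three cases, every $I_x$ is a countermodel, and $(Z_x\cup\{r_j\},Y)$ is a model whenever $j\notin x$. Consequently,
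\begin{equation}\label{full}
L(x)=x\quad\text{and}\quad R(x)=[n]\setminus x\qquad\text{for every }x\subseteq[n].
\end{equation}
The sets with $k$ elements thus have total weight $k(n-k)$. Since $\sum_{k=0}^nk(n-k)=(n^3-n)/6$, Theorem~\ref{th:weight} gives the result.
\end{proof}

\section{Proving Theorem~\ref{th:share} by sorting}\label{sec:share}

For the lower bound, we show that the conjunctions and disjunctions of the program perform enough comparisons to sort $n$ numbers. The counting is then the classical one for comparison sorting~\cite[Section~5.3.1]{Knu98}.

\begin{proof}[Proof of Theorem~\ref{th:share} i)]
Let $\Pi$ be the program, and take the cube from the proof of Theorem~\ref{th:main}. Given a permutation $\pi$ of $[n]$, set $\pi(0)=0$ and $\pi(n+1)=n+1$, and put $x_t=\{i\in[n]\mid\pi(i)\le t\}$ for $0\le t\le n$. For a nested expression $G$, let $\tau_\pi(G)$ be the least $t$ with $I_{x_t}\models G$, or $n+1$ if there is none. Lemma~\ref{lem:reject} and (\ref{full}) have two consequences, valid for every $\pi$.
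\begin{enumerate}
\item[(a)] For $0\le t<n$, some rule $B\imp H$ of $\Pi$ has $\tau_\pi(B)=t$ and $\tau_\pi(H)=t+1$. Indeed, any rule that rejects $x_t$ does.
\item[(b)] Every rule $B\imp H$ of $\Pi$ has $\tau_\pi(H)\le\tau_\pi(B)+1$. Otherwise $t=\tau_\pi(B)<n$, the rule rejects $x_t$, and $I_{x_{t+1}}\not\models H$.
\end{enumerate}
The \emph{trace} of $\pi$ records whether $\tau_\pi(G_1)\le\tau_\pi(G_2)$, for each distinct subformula $G_1\wedge G_2$ or $G_1\vee G_2$ of the bodies and heads. It suffices to show that the trace determines $\pi$, since there must then be at least $\log_2n!$ such subformulas.

For each subformula $G$ of a body or head, the trace determines an index $\iota(G)\in\{0,\dots,n+1\}$ with $\tau_\pi(G)=\pi(\iota(G))$. For $q_i$ and $r_i$ the index is $i$. For other atoms, $\bot$ and negations it is $0$ or $n+1$, independently of $\pi$. For a conjunction or a disjunction, $\tau_\pi$ is the maximum or the minimum of its values on the two operands, and the trace tells which index to take.

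Suppose that $\sigma$ has the same trace as $\pi$, and put $u_t=\sigma(\pi^{-1}(t))$. For $0\le t<n$, the rule given by (a) has $\iota(B)=\pi^{-1}(t)$ and $\iota(H)=\pi^{-1}(t+1)$. Applying (b) to this rule and $\sigma$ yields $u_{t+1}\le u_t+1$. As $u_0=0$, we get $u_t\le t$ for all $t\le n$. But $u_1,\dots,u_n$ is a permutation of $[n]$, so $u_t=t$ and $\sigma=\pi$.
\end{proof}

We turn to the upper bounds. A rule $B\imp H$ \emph{holds locally} at $I$ if $I\not\models B$ or $I\models H$.

\begin{lemma}\label{lem:local}
Suppose that, for every interpretation $I$, all rules of $\Pi$ hold locally at $I$ iff $I\models F$. Then $\Pi$ is strongly equivalent to $F$.
\end{lemma}

\begin{proof}
$(X,Y)$ is a model of $\Pi$ iff all rules hold locally at both $(X,Y)$ and $(Y,Y)$. By hypothesis, this means that both interpretations satisfy $F$. By Property~\ref{basic}, that amounts to $(X,Y)\models F$.
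\end{proof}

\begin{define}[Counter]
Let $c$ be a function from interpretations to $\{0,\dots,m\}$. A \emph{counter} of length $m$ for $c$ is a sequence of nested expressions $C_1,\dots,C_m$ such that $I\models C_k$ iff $c(I)\ge k$. We set $C_0=\top$, and $C_k=\bot$ for $k>m$.
\end{define}

Let $C$ and $D$ be counters for $c$ and $d$, with $C$ of length $m$. The rule $C_k\imp D_{k+1}$ fails to hold locally at $I$ iff $d(I)\le k\le c(I)$. Hence the rules
\begin{equation}\label{compare}
C_k\imp D_{k+1}\qquad(0\le k\le m)
\end{equation}
all hold locally at $I$ iff $c(I)<d(I)$.

The \emph{cost} of a construction is the number of new subformulas that it creates. Given counters of length at most $m$ for $c$ and $d$, we obtain counters for $\min(c,d)$ and $\max(c,d)$ at cost $O(m)$, by termwise conjunction and disjunction. A counter for $c+1$ is a shift of the one for $c$.

A comparator network can be applied to nested expressions, with each comparator replacing $(G,K)$ by $(G\vee K,G\wedge K)$. At any interpretation, the network then acts on their truth values. Batcher~\cite{Bat68} merges two sorted sequences of total length $m$ with $O(m\log m)$ comparators, so a counter for $c+d$ costs $O(m\log m)$. Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83} sort $m$ inputs with $O(m\log m)$ comparators. So a counter for the number of satisfied members of any list of $m$ nested expressions also costs $O(m\log m)$.

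Finally, let $F^c$ be the nested expression obtained from $F$ by recursively replacing $G\imp K$ with $\neg G^c\vee K^c$. It is classically equivalent to $F$ and has linear size. By Property~\ref{basic}, $(X,Y)\models\neg\neg F^c$ iff $Y\models F$, and $(X,Y)\models\neg F^c$ iff $Y\not\models F$.

\begin{proof}[Proof of Theorem~\ref{th:share} ii)]
Let $F$ be $\Pi_1\imp\Pi_2$. For $j=1,2$, let $v_j(I)$ be the number of rules $B\imp H$ of $\Pi_j$ with $I\models B\vee H$, and let $w_j(I)$ be the number with $I\models H$. Then $v_j\ge w_j$, and $I=(X,Y)$ satisfies $\Pi_j$ iff $Y\models\Pi_j$ and $v_j(I)=w_j(I)$. It follows that $I\models F$ iff $Y\models F$ and at least one of
\[
Y\not\models\Pi_1,\qquad v_1(I)>w_1(I),\qquad v_2(I)=w_2(I)
\]
holds. The disjunction of the last two conditions is equivalent to $c(I)<d(I)$, where
\[
c=w_1+v_2,\qquad d=\max(v_1+v_2,\ w_1+w_2+1).
\]
Counters $C$ and $D$ for $c$ and $d$ have length $O(s)$ and cost $O(s\log s)$. Take the rules (\ref{compare}), add the disjunct $\neg\Pi_1^c$ to each head, and add the rule $\top\imp\neg\neg F^c$. Lemma~\ref{lem:local} applies to the resulting program.
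\end{proof}

For an arbitrary formula, we first describe its models by a tree of conjunctions and disjunctions. A leaf of such a tree is either a nested expression, treated as indivisible, or a \emph{barred atom} $\overline a$, which is true at $(X,Y)$ iff $a\notin X$. Barred atoms are only a notation for the proof, and will not occur in the program. Define trees $F^+$ and $F^-$ by $a^+=a$, $a^-=\overline a$, $\bot^+=\bot$, $\bot^-=\top$, and
\begin{gather*}
(G\wedge K)^+=G^+\wedge K^+,\qquad (G\wedge K)^-=G^-\vee K^-,\\
(G\vee K)^+=G^+\vee K^+,\qquad (G\vee K)^-=G^-\wedge K^-,\\
(G\imp K)^+=(G^-\vee K^+)\wedge\neg\neg(G\imp K)^c,\\
(G\imp K)^-=(G^+\wedge K^-)\vee\neg(G\imp K)^c .
\end{gather*}
In each of the last two lines, the final operand is one leaf. Induction on $F$ gives:

\begin{lemma}\label{lem:tree}
$F^+$ is true at $I$ iff $I\models F$, and $F^-$ is true at $I$ iff $I\not\models F$. If $F$ has size $s$, then $F^+$ has at most $s$ leaves. Each leaf has size $O(s)$, and together they have $O(s)$ distinct subformulas.
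\end{lemma}

The truth value of a tree need not be monotone in $X$, so it need not have a counter. The idea of the next proof is to add to it the number of barred leaves that are false. This sum does have a counter.

\begin{proof}[Proof of Theorem~\ref{th:share} iii)]
We split $F^+$ recursively, as in the balancing of formulas~\cite{Bre74}. A \emph{piece} is a tree in which at most one leaf is replaced by a \emph{hole}; the other leaves are \emph{ordinary}. For a piece $P$ and $b\in\{0,1\}$, let $P[b]$ be the function giving the truth value, $0$ or $1$, of $P$ when the hole has value $b$. If there is no hole, $P[0]=P[1]$. Let $w_P(X,Y)$ be the number of leaves $\overline a$ of $P$ with $a\in X$.

To \emph{solve} a piece with $m$ ordinary leaves is to construct counters for
\[
w_P,\qquad w_P+P[0],\qquad w_P+P[1].
\]
These functions are at most $m+1$, so we always truncate the counters to that length.

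If $m\le1$, solving $P$ costs $O(1)$. Indeed, each $P[b]$ is a constant or the value of the single ordinary leaf. If that leaf is a nested expression $G$, then $w_P=0$ and $G$ is a counter for its value. If it is $\overline a$, then $a$ is a counter for $w_P$, and $w_P$ plus the value of the leaf is the constant $1$.

Now let $m\ge2$. Let $v$ be an inner node, with connective $\circ$, such that the hole lies below $v$ if there is one. \emph{Cutting} at $v$ yields three pieces: the subtrees $P_1,P_2$ at the children of $v$, and the piece $P_0$ obtained by replacing the subtree at $v$ with a hole. Since $P_0[0]\le P_0[1]$,
\begin{equation}\label{cut}
P[b]=P_0[0]\vee\big(P_0[1]\wedge(P_1[b]\circ P_2[b])\big).
\end{equation}
Suppose that the three pieces are solved. With a constant number of sums we obtain counters for $w_P=w_{P_0}+w_{P_1}+w_{P_2}$ and for each
\[
w_P+P_i[b]=(w_{P_i}+P_i[b])+\sum_{j\ne i}w_{P_j}.
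\]
For functions $g,h$ with values in $\{0,1\}$ we have
\begin{align*}
w_P+(g\wedge h)&=\min(w_P+g,\,w_P+h),\\
w_P+(g\vee h)&=\max(w_P+g,\,w_P+h).
\end{align*}
By (\ref{cut}), we can therefore solve $P$ at an additional cost of $O(m\log m)$.

It remains to choose the cuts. If $P$ has no hole, cut at a deepest node whose subtree has more than $m/2$ leaves. All three pieces then have at most $m/2$ ordinary leaves. If $P$ has a hole, cut at the last node on the path from the root to the hole whose subtree has more than $m/2$ ordinary leaves. Only the piece without a hole can then have more than $m/2$ ordinary leaves, and if it does we cut it once more as in the first case.

Thus, at cost $O(m\log m)$, solving $P$ reduces to solving at most five pieces, each with at most $m/2$ ordinary leaves. The recursion has $O(\log m)$ levels, and the pieces on any one level have disjoint sets of ordinary leaves. The total cost is $O(m\log^2m)$.

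Solve $P=F^+$, and take the rules (\ref{compare}) for $c=w_P$ and $d=w_P+P[0]$. By Lemma~\ref{lem:tree}, $c(I)<d(I)$ iff $I\models F$, and the program has shared size $O(s\log^2s)$. Lemma~\ref{lem:local} completes the proof.
\end{proof}

As an example of a program that compares two counters, let $\Thr_k(G_1,\dots,G_m)$ denote a combination of $G_1,\dots,G_m$, $\top$ and $\bot$ by $\wedge$ and $\vee$ that is true iff at least $k$ of the $G_i$ are. Let $N$ be $\bigwedge_i\neg(r_i\wedge\neg q_i)$. Formula (\ref{body}) is strongly equivalent to the $n+1$ rules
\[
N\wedge\Thr_k(q_1,\dots,q_n)\ \imp\ p\vee\Thr_{k+1}(q_1\vee r_1,\dots,q_n\vee r_n)\qquad(0\le k\le n),
\]
because they all hold locally at $I$ iff $I$ satisfies $p$ or fails to satisfy the antecedent of (\ref{body}). Two sorting networks supply all the thresholds with shared size $O(n\log n)$. Written out in full, this program and every strongly equivalent one have size $\Omega(n^3)$.

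\section{Polynomial size without sharing}\label{sec:poly}

One may ask whether Theorem~\ref{th:main} is a weak form of an exponential bound, like the one for nonnested programs. It is not. The following proposition, which answers the question of~\cite{CF07} affirmatively, is a direct application of Berkowitz's elimination of negation from slice functions~\cite{Ber82} (see also~\cite[Chapter~6]{Weg87}). We claim no novelty for the method.

We use two known constructions of $\Thr_k$ on $n$ arguments. Valiant~\cite{Val84} proved that majority has monotone formulas of size $O(n^{5.3})$, and fixing some inputs gives the same bound for every threshold. The networks of~\cite{AKS83} have depth $O(\log n)$ and can be built in polynomial time, so unfolding them produces threshold formulas in polynomial time.

\begin{proposition}\label{prop:poly}
Every formula of size $s$ is strongly equivalent to a program of size $O(s^{7.3})$ over the same atoms. A strongly equivalent program over the same atoms, of possibly larger polynomial size, can be computed in polynomial time.
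\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of the $n\le s$ atoms of the formula $F$. For $0\le k\le n$, let $F_k$ be the nested expression obtained from $F^+$ by replacing each leaf $\overline a$ with $\Thr_k(\Sigma\setminus\{a\})$. Consider the rules
\[
\Thr_k(\Sigma)\imp F_k\vee\Thr_{k+1}(\Sigma)\qquad(0\le k\le n).
\]
At $I=(X,Y)$, every rule with $k\ne|X\cap\Sigma|$ holds locally. For $k=|X\cap\Sigma|$, the expression $\Thr_k(\Sigma\setminus\{a\})$ is satisfied iff $a\notin X$. By Lemma~\ref{lem:tree}, the remaining rule holds locally iff $I\models F$. So Lemma~\ref{lem:local} applies. With Valiant's formulas, each of the $n+1$ rules has size $O(s(s+n^{5.3}))$. With the formulas from~\cite{AKS83}, the construction takes polynomial time.
\end{proof}

\section{Conclusions}

Logic programs are a normal form for the logic of here-and-there, but reaching that form can take a formula from linear to cubic size, even with unrestricted nested expressions. This already happens for (\ref{body}), in which no atom occurs twice and implications are nested only two deep. Formula (\ref{disj}) is a disjunction of conjunctions of atoms and implications between atoms. So the same cost arises in passing from formulas of the kind used in the disjunctive normal form of~\cite[Section~5]{CF07} to programs. By the bound for (\ref{aggr}), it also arises in expressing one aggregate rule with weights $\pm1$, under the semantics of~\cite{Fer05}.

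Shared subexpressions remove almost all of the cost. A system that stores formulas as directed acyclic graphs can eliminate nested implications with polylogarithmic overhead and no change of vocabulary. Our lower bounds do not apply to translations that introduce auxiliary atoms and preserve answer sets only after projection, such as those of~\cite{PSSTW02,CPV05}.

Two gaps remain. Without sharing, the optimal exponent of the translation lies between $3$ and $7.3$, and we do not claim that either end is tight. With sharing, the worst case is $\Theta(s\log s)$ for the implication of two programs, but for arbitrary formulas we have only placed it between $\Omega(s\log s)$ and $O(s\log^2s)$.

\end{document}
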